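\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Optimal observation schedules]
{Optimal observation schedules for drift estimation in the sum of two fractional Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $B^{H_1}$ and $B^{H_2}$ be independent fractional Brownian motions. The drift of
$$X(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t)$$
is estimated by maximum likelihood from the increments of $X$ on a time set of total length $\tau$, chosen by the observer. We find the smallest possible variance for all $\tau$ and all $0<H_1<H_2<1$. If $H_1<\frac12<H_2$, one uninterrupted session is optimal precisely up to the unique $\tau$ at which it ties with two independent sessions of half the length. For larger $\tau$ the optimum is approached by a definite number of equal, distant sessions and is not attained. We also find the exact asymptotics of the smallest variance under a deadline.
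\end{abstract}

\maketitle

\section{Introduction. Fisher information of an observation schedule}\label{intro}

We study the model
$$X(t)=\theta t+\sigma B^{H_1}(t)+B^{H_2}(t),\quad t\in\R,$$
in which $\theta\in\R$ is unknown, $\sigma>0$, and the fractional Brownian motions are independent, with Hurst indices $0<H_1<H_2<1$. The maximum likelihood estimator (MLE) of $\theta$ from a path on $[0,T]$ was constructed in \cite{CCK} when one component is a Wiener process, and by Mishura \cite{Mi} when $H_1>\frac12$ and $H_2-H_1>\frac14$. The last restriction was removed in \cite{MV}; other forms of the estimator and numerical methods are given in \cite{MRS}, \cite{MRY}. In these works the continuous record is an interval. We ask whether an interval is the right set to observe.

Call a finite union $A$ of disjoint nondegenerate compact intervals a \emph{schedule}, and call these intervals its \emph{sessions}. The observer records the increments of $X$ within each session, as an instrument does that integrates a noisy constant signal while it is switched on. Which schedule of a given total length $|A|=\tau$ gives the most accurate MLE?

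We answer this question for all values of the parameters. The main case is $H_1<\frac12<H_2$. There the noise is negatively correlated at short distances and positively correlated at long ones, so the first component favours one session and the second favours many. A single fractional Brownian motion produces no such conflict.

The design theory for correlated errors in \cite{SY}, and in \cite{DLPZ} for long memory, concerns the placing of many point observations. In its mathematical form our problem is closer to the liquid drop model, where Choksi and Peletier \cite{CP} conjectured that a ball is optimal up to a critical mass and that no optimal set exists beyond it. For sharp results on that model see \cite{KM}, \cite{GZ} and the references therein. In our problem the repulsion acts on the solution of an equation in $A$ rather than on the indicator of $A$. The results known to us for such functionals treat small and large masses, see \cite{MMR1}, \cite{MMR2}. We obtain the exact threshold and the optimal value on both sides of it.

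We begin with the facts about Wiener integrals that will be needed. Put $\wh g(x)=\int e^{ixt}g(t)dt$ and
$$f_H(x)=C_H|x|^{1-2H},\quad C_H=\Gamma(2H+1)\sin\pi H,\quad f=\sigma^2f_{H_1}+f_{H_2}.$$
For an even function $\varphi\ge0$ let
$$Q_\varphi(g)=\frac1{2\pi}\int_\R|\wh g(x)|^2\varphi(x)dx,\qquad Q=Q_f,$$
and let $Q_\varphi(g,h)$ be the corresponding bilinear form. Then $Q(g)$ is the variance of $\int g\,dX$. Denote by $\cH(A)$ the space of real distributions $g$ supported in $A$ with $Q(g)<\infty$. On distributions supported in a fixed compact set, $Q_{f_H}^{1/2}$ is equivalent to the Sobolev norm of order $\frac12-H$. Consequently, $\cH(A)$ is a Hilbert space, it is stable under multiplication by smooth functions, and
\begin{equation}\label{low}
\sup_{|x|\le1}|\wh g(x)|^2\le C(A)\,Q(g),\quad g\in\cH(A).
\end{equation}
Smooth functions supported in the interior of $A$ are dense in $\cH(A)$, as they are in the analogous space of any Sobolev order \cite[Theorem 3.29]{McL}.

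Define $g_A\in\cH(A)$ by $Q(g_A,g)=\wh g(0)$ for all $g\in\cH(A)$, and put $I(A)=Q(g_A)$. By the Cameron--Martin formula the likelihood equals $\exp\{\theta\int g_A\,dX-\frac12\theta^2I(A)\}$. So $I(A)$ is the Fisher information, and the MLE is
$$\wh\theta_A=\int\mu_A\,dX\sim N\Big(\theta,\frac1{I(A)}\Big),\qquad \mu_A=\frac{g_A}{I(A)}.$$
We have
\begin{equation}\label{var}
I(A)=\max_{g\in\cH(A)}\big(2\wh g(0)-Q(g)\big),\qquad
\frac1{I(A)}=\min_{g\in\cH(A),\ \wh g(0)=1}Q(g),
\end{equation}
and the unique extremal elements are $g_A$ and $\mu_A$, respectively. The information is invariant under translations and monotone under inclusion. We write $I(T)=I([0,T])$ and $I(0)=0$. Up to a constant factor, $I(T)$ is the quadratic characteristic $\langle N\rangle(T)$ of \cite{Mi}.

Next, put $\alpha_H=H(2H-1)$ and
$$\kappa_H(u)=-\frac{C_H\cos\pi H}{\pi}\,u^{1-2H},\qquad \kappa=\sigma^2\kappa_{H_1}+\kappa_{H_2},$$
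so that $\int_0^\infty e^{-ut}\kappa_H(u)du=\alpha_Ht^{2H-2}$ for $t>0$. If $\mu'$ and $\mu''$ are nonnegative measures with finite $Q$ and disjoint compact supports, then
\begin{equation}\label{cross}
Q(\mu',\mu'')=\iint\Big(\int_0^\infty e^{-u|t-s|}\kappa(u)du\Big)\mu'(ds)\mu''(dt).
\end{equation}
For smooth densities this is the usual covariance formula, and the general case follows by mollification. If $H>\frac12$, then for every compactly supported measure $\mu\ge0$
\begin{equation}\label{riesz}
f_H(x)=\int_0^\infty\frac{2u\kappa_H(u)}{u^2+x^2}du,\qquad
Q_{f_H}(\mu)=\alpha_H\iint|t-s|^{2H-2}\mu(ds)\mu(dt).
\end{equation}
The sign of $\kappa$ distinguishes three cases:
\begin{itemize}
\item[(a)] $H_2\le\frac12$. Then $\kappa<0$, and we put $u_0=0$.
\item[(b)] $H_1\ge\frac12$. Then $\kappa>0$.
\item[(c)] $H_1<\frac12<H_2$. Then $\kappa>0$ on $(0,u_0)$ and $\kappa<0$ on $(u_0,\infty)$ for some $u_0>0$.
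\end{itemize}

Section \ref{main} first reduces the problem to the choice of the lengths of independent sessions and then describes the shape of $I(T)$. This leads to the main result, Theorem \ref{thmain}, and to its version with a deadline, Theorem \ref{thdead}. An auxiliary statement on a Wiener--Hopf equation is proved in Section \ref{app} by solving that equation explicitly.

\section{Main problem}\label{main}

A priori the weight $\mu_A$ is only a distribution. We start by showing that the MLE is a weighted average of the observed increments, whatever the signs of the correlations are.

\begin{lemma}\label{lpos}
For every schedule $A$, the weight $\mu_A$ is a probability measure.
\end{lemma}
\begin{proof}
The function $\psi(x)=|x|f(x)$ is a sum of two characteristic exponents of symmetric stable laws, of indices $2-2H_1$ and $2-2H_2$. Hence for $\eps>0$ there are functions $p,p_0\ge0$, both of integral $e^{-\eps^2}<1$, with
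$$\wh p(x)=e^{-\eps(\psi(x)+\eps)},\qquad \wh p_0(x)=e^{-\eps(|x|+\eps)}.$$
The function $\varphi_\eps=(1-\wh p)/(1-\wh p_0)$ lies between two positive constants. As $\eps\to0$, it tends to $f$ at every $x\ne0$. Also $\varphi_\eps\le\max(1,f)$, because $(1-e^{-y})/(1-e^{-z})\le\max(1,y/z)$ for $y,z>0$.

Let $g$ maximize $2\int g-Q_{\varphi_\eps}(g)$ over the closed cone of nonnegative functions in $L_2(A)$. Define $U\in L_2(\R)$ by $\wh U=\varphi_\eps\wh g$. The optimality conditions say that $U\ge1$ a.e.\ on $A$ and $U=1$ a.e.\ on $\{g>0\}$. By the definition of $\varphi_\eps$,
$$U-p_0*U=g-p*g.$$
On the set $\{U>1\}$ we have $g=0$, so there $U\le p_0*U$ and $U-1\le p_0*(U-1)$. Therefore $(U-1)^+\le p_0*(U-1)^+$ a.e.\ on $\R$. Taking $L_2$-norms, we get $(U-1)^+=0$. Thus $U=1$ on $A$. This means that the probability density $\mu_\eps=g/\int g$ minimizes $Q_{\varphi_\eps}$ among all functions in $L_2(A)$ with integral 1.

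Let $\mu$ be a weak limit of $\mu_\eps$ along a sequence $\eps\to0$. It is a probability measure on $A$. For every smooth $h$ supported in $A$ with $\int h=1$, Fatou's lemma and dominated convergence give
$$Q(\mu)\le\liminf Q_{\varphi_\eps}(\mu_\eps)\le\lim Q_{\varphi_\eps}(h)=Q(h).$$
By density and \eqref{var}, $\mu=\mu_A$.
\end{proof}

Positivity allows us to show that a pause of finite length is never optimal: it is better either to remove it or to make it infinite.

\begin{lemma}\label{lgap}
Let $A$ have $m$ sessions and let $\mu\in\cH(A)$ be a nonnegative measure. Then there are $n\le m$, numbers $T_1,\dots,T_n>0$ and nonnegative measures $\mu_i\in\cH([0,T_i])$ such that
$$\sum_iT_i=|A|,\qquad \sum_i\wh\mu_i(0)=\wh\mu(0),\qquad \sum_iQ(\mu_i)\le Q(\mu).$$
If $\mu$ charges at least two sessions, the inequality can be made strict.
\end{lemma}
\begin{proof}
We use induction on $m$; the case $m=1$ is trivial. Take a gap $(a,a+d)$ between consecutive sessions, and let $\mu'$ and $\mu''$ be the parts of $\mu$ to the left and to the right of it. If $\mu$ charges two sessions, choose the gap so that both parts are nonzero. For $y\ge0$ translate $\mu''$ so that the gap has length $y$, and let $E(y)$ be the $Q$-scalar product of this translate with $\mu'$. The Fourier definition of $Q$ shows that $E$ is continuous on $[0,\infty)$. We have
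$$Q(\mu)=Q(\mu')+Q(\mu'')+2E(d).$$
If one of the parts vanishes, or if $E(d)>0$, apply the induction hypothesis to the two sides of the gap separately.

It remains to consider nonzero parts with $E(d)\le0$. By \eqref{cross}, for $y>0$
$$E(y)=\int_0^\infty e^{-uy}W(u)\kappa(u)du,\qquad
W(u)=\iint e^{-u(t-s-d)}\mu'(ds)\mu''(dt)>0.$$
So case (b) is excluded. In cases (a) and (c) the function $y\mapsto e^{(u_0-u)y}\kappa(u)$ is strictly increasing for every $u\ne u_0$. Hence $e^{u_0y}E(y)$ is strictly increasing, and
$$E(0)<e^{u_0d}E(d)\le E(d).$$
Closing the gap therefore strictly decreases $Q$. It produces a schedule of the same total length with $m-1$ sessions, to which the induction hypothesis applies.
\end{proof}

We are thus led to maximize $\sum I(T_i)$ for a given $\sum T_i$, and we need to know the function $I(T)$. Its simplest properties follow from the rescaling to $[0,1]$ used in \cite{CCK}, \cite{Mi}. Put
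$$v_H=\inf\big\{Q_{f_H}(g):\ g\in C_c^\infty(0,1),\ \wh g(0)=1\big\}>0.$$
This is the variance of the drift MLE for one fractional Brownian motion on $[0,1]$. In particular, $v_{1/2}=1$.

\begin{lemma}\label{lscale}
The function $I$ is real analytic and strictly increasing on $(0,\infty)$, and
$$I(T)\sim\frac{T^{2-2H_1}}{\sigma^2v_{H_1}}\quad(T\to0),\qquad
I(T)\sim\frac{T^{2-2H_2}}{v_{H_2}}\quad(T\to\infty).$$
\end{lemma}
\begin{proof}
A change of variables in \eqref{var} gives
\begin{equation}\label{scale}
\frac1{I(T)}=\min_{g\in\cH([0,1]),\ \wh g(0)=1}\Big(\sigma^2T^{2H_1-2}Q_{f_{H_1}}(g)+T^{2H_2-2}Q_{f_{H_2}}(g)\Big).
\end{equation}
This implies strict monotonicity. For the asymptotic relations, drop one term to get a lower bound and fix a smooth $g$ to get an upper bound. Now equip $\cH([0,1])$ with the scalar product $\langle\cdot,\cdot\rangle=Q_{f_{H_1}}(\cdot,\cdot)$. Then $Q_{f_{H_2}}(g)=\langle Kg,g\rangle$ with a bounded operator $K\ge0$, and $\wh g(0)=\langle g,e\rangle$ for some $e$. So
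$$I(T)=T^{2-2H_1}\big\langle(\sigma^2+T^{2H_2-2H_1}K)^{-1}e,e\big\rangle,$$
which is analytic in $T>0$.
\end{proof}

The next theorem is the central step. In case (c), convexity followed by concavity would still allow an optimal plan to contain one session shorter than the others. Inequality \eqref{two} excludes this.

\begin{theorem}\label{thshape}
In case {\rm(b)} the function $I$ is strictly concave. In case {\rm(c)} there is $T_0\in(0,\infty)$ such that $I$ is strictly convex on $[0,T_0]$ and strictly concave on $[T_0,\infty)$. In all three cases
\begin{equation}\label{two}
I(s)+I(t)<\max\Big\{I(s+t),\ 2I\Big(\frac{s+t}2\Big)\Big\},\qquad 0<s<t.
\end{equation}
\end{theorem}
\begin{proof}
In case (a), formula \eqref{scale} shows that $I(T)/T$ is strictly increasing, so $I(s)+I(t)<I(s+t)$. Cases (b) and (c) are treated in five steps.

\emph{Step 1. A representation of $f$.} Put $w(x)=1$ in case (b) and $w(x)=x^2+u_0^2$ in case (c). We claim that
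\begin{equation}\label{stieltjes}
f(x)=w(x)\Big(c+\int_{(0,\infty)}\frac{\nu(du)}{u^2+x^2}\Big)
\end{equation}
with $c\ge0$ and a nonnegative measure $\nu$ that charges every interval. In case (b) this follows from \eqref{riesz}. For case (c) we use the identity
\begin{equation}\label{pv}
\frac{f_H(x)-f_H(u_0)\sin\pi H}{x^2+u_0^2}=\mathrm{p.v.}\int_0^\infty\frac{2u\kappa_H(u)\,du}{(u_0^2-u^2)(u^2+x^2)},\quad x\ne0.
\end{equation}
For $H>\frac12$ it follows by partial fractions from \eqref{riesz} and from
$$\mathrm{p.v.}\int_0^\infty\frac{2u^{2-2H}}{u_0^2-u^2}du=\pi u_0^{1-2H}\tan\pi H.$$
Both sides of \eqref{pv} are analytic in $H\in(0,1)$, so it holds for all such $H$. Adding the identities for $H_1$ and $H_2$ with weights $\sigma^2$ and $1$, we obtain \eqref{stieltjes} with $c=0$ and
$$\nu(du)=\big(\sigma^2f_{H_1}(u_0)\sin\pi H_1+f_{H_2}(u_0)\sin\pi H_2\big)\delta_{u_0}(du)+\frac{2u\kappa(u)}{u_0^2-u^2}du.$$
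This measure is nonnegative because $\kappa(u)$ has the sign of $u_0-u$.

\emph{Step 2. Rational approximation.} For $N\ge2$ divide $[1/N,N]$ into finitely many intervals, each with ratio of endpoints at most $1+1/N$. Let $u_j$, $j\ge1$, be their left endpoints and $\nu_j$ their $\nu$-measures. Put
$$\varphi_N(x)=w(x)\Big(c+\int_{(N,\infty)}\frac{\nu(du)}{u^2}+\sum_j\frac{\nu_j}{u_j^2+x^2}\Big),\qquad
\chi_N(x)=w(x)\int_{(0,1/N)}\frac{\nu(du)}{u^2+x^2},$$
and define $I_N$ by
$$1/I_N(T)=\inf\big\{Q_{\varphi_N}(g):\ g\in C_c^\infty(0,T),\ \wh g(0)=1\big\}.$$
As $N\to\infty$ we have
$$f-\chi_N\le\varphi_N\le(1+1/N)^2f+o(1)w.$$
The right inequality gives $\limsup Q_{\varphi_N}(g)\le Q(g)$ for each smooth $g$. Further, $\chi_N/f\le2\nu((0,1/N))/\nu((0,1])\to0$ on $\{|x|\ge1\}$, and $\int_{-1}^1\chi_N\to0$ by dominated convergence. Together with \eqref{low}, the left inequality then gives $Q_{\varphi_N}(g)\ge(1-o(1))Q(g)$ uniformly in $g\in C_c^\infty(0,T)$. Hence
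\begin{equation}\label{conv}
I_N(T)\to I(T)\quad\text{for every }T>0.
\end{equation}

\emph{Step 3. A differential equation.} Fix $N$. A positive constant factor does not affect the shape of $I_N$. So in this step and the next we may assume that
$$\varphi_N=w\cdot(1+\wh R),\qquad R(t)=\sum_jc_je^{-u_j|t|},\quad c_j>0.$$
The operator $(\cR_Th)(t)=h(t)+\int_0^TR(t-s)h(s)ds$ is self-adjoint and invertible in $L_2[0,T]$, and it commutes with the reflection $t\mapsto T-t$. For $a\in\R$ put
$$h_a(\cdot,T)=\cR_T^{-1}e^{a\,\cdot},\qquad \gamma(\cdot,T)=\cR_T^{-1}R,\qquad r(T)=2\gamma(T,T),$$
$$P_a(T)=h_a(T,T),\qquad P_a^*(T)=h_a(0,T),\qquad M_{a,b}(T)=\int_0^Th_a(t,T)e^{bt}dt.$$
By Lemma \ref{lapp},
\begin{equation}\label{rsigns}
r>0,\qquad r'<0,\qquad r''>0\qquad\text{on }(0,\infty).
\end{equation}
The function $h_a$ is continuously differentiable for $0\le t\le T$, as one sees by rescaling its equation to $[0,1]$. Differentiation of that equation gives $\partial_Th_a(t,T)=-P_a(T)\gamma(T-t,T)$. Reflection gives $P_a=e^{aT}P^*_{-a}$ and $P_a^*=e^{aT}P_{-a}$. Self-adjointness gives $\int_0^T\gamma(T-t,T)e^{bt}dt=e^{bT}-P_b$. Hence
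\begin{equation}\label{krein}
(P_a^*)'=-\tfrac r2P_a,\qquad P_a'=aP_a-\tfrac r2P_a^*,\qquad M_{a,b}'=P_aP_b,
\end{equation}
with $P_a(0)=P_a^*(0)=1$ and $M_{a,b}(0)=0$. It follows that
\begin{equation}\label{cd}
P_0=P_0^*=\exp\Big\{-\frac12\int_0^Tr\Big\},\qquad (a+b)M_{a,b}=P_aP_b-P_a^*P_b^*.
\end{equation}

In case (b) we have $I_N=M_{0,0}$, so $I_N'=P_0^2$ decreases. By \eqref{conv}, $I$ is concave. By Lemma \ref{lscale} it is analytic and not affine, so it is strictly concave, and \eqref{two} follows.

From now on we are in case (c). For $g\in C_c^\infty(0,T)$ and $h=g'+u_0g$ we have $Q_{\varphi_N}(g)=\int_0^Th\,\cR_Th$ and $\int h=u_0\int g$. Such functions $h$ form a dense subspace of the orthogonal complement of $e^{u_0t}$ in $L_2[0,T]$. Therefore
$$u_0^2I_N=M_{0,0}-\frac{M_{0,u_0}^2}{M_{u_0,u_0}},\qquad
u_0^2I_N'=\Big(P_0-P_{u_0}\frac{M_{0,u_0}}{M_{u_0,u_0}}\Big)^2.$$
In particular, $I_N(0+)=0$. Since $M_{u_0,u_0}>0$, formula \eqref{cd} shows that
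$$y=\frac{P_{u_0}-P^*_{u_0}}{P_{u_0}+P^*_{u_0}}$$
is well defined and positive for $T>0$. Now \eqref{cd} and \eqref{krein} give
$$u_0^2I_N'=P_0^2y^2,\qquad y'=\frac{u_0}2(1-y^2)+ry,\qquad y(0)=0.$$
Put $q=I_N''/I_N'$. Then
$$q=-r+\frac{2y'}y=r+u_0\Big(\frac1y-y\Big),\qquad q(0+)=+\infty.$$
We differentiate the second expression and use $u_0(1/y+y)=\sqrt{4u_0^2+(q-r)^2}$. This gives
\begin{equation}\label{ode}
q'=r'-\Psi(q,r),\qquad \Psi(q,r)=\frac12(q+r)\sqrt{4u_0^2+(q-r)^2}.
\end{equation}
By \eqref{rsigns}, $q'<0$ at every zero of $q$. So there is $T^{(N)}\in(0,\infty]$ such that $q>0$ on $(0,T^{(N)})$ and $q<0$ on $(T^{(N)},\infty)$.

\emph{Step 4. The function $I_N'$ rises faster than it falls.} We prove that
\begin{equation}\label{skew}
0<s<t,\quad I_N'(s)=I_N'(t)\qquad\Longrightarrow\qquad I_N''(s)+I_N''(t)>0.
\end{equation}
Here necessarily $s<T^{(N)}<t$. The function $\log I_N'(T^{(N)})-\log I_N'$ maps each of the intervals $[s,T^{(N)}]$ and $[T^{(N)},t]$ monotonically onto the same interval $[0,\ell_0]$. Let $t_1(\ell)\le t_2(\ell)$ be the inverse maps, and put
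$$q_i=|q(t_i)|,\qquad r_i=r(t_i),\qquad D=\tfrac12(q_1^2-q_2^2).$$
The function $D$ is continuous and $D(0)=0$. For $\ell>0$ we have $dt_i/d\ell=-1/q(t_i)$, so by \eqref{ode}
$$D'=\big(r'(t_2)-r'(t_1)\big)+\big(\Psi(q_1,r_1)-\Psi(-q_2,r_2)\big).$$
The first difference is positive by \eqref{rsigns}. The second is positive whenever $q_1\le q_2$. Indeed, $\Psi(q_1,r_1)>0$, and if $q_2\ge r_2$, then $\Psi(-q_2,r_2)\le0$. Otherwise $0<q_1\le q_2<r_2<r_1$, and
\begin{align*}
4\Psi(q_1,r_1)^2&=4u_0^2(r_1+q_1)^2+(r_1^2-q_1^2)^2\\
&>4u_0^2(r_2-q_2)^2+(r_2^2-q_2^2)^2=4\Psi(-q_2,r_2)^2.
\end{align*}
Thus $D'(\ell)>0$ whenever $\ell>0$ and $D(\ell)\le0$. If $D(\ell_0)\le0$, then the minimum of $D$ over $[0,\ell_0]$ is attained at some $\ell>0$. At this point $D\le0$ and $D'\le0$, which is impossible. Hence $D(\ell_0)>0$, that is, $q(s)>-q(t)$. This is \eqref{skew}.

Fix $a>0$ and put $\Phi_N(z)=I_N(a-z)+I_N(a+z)$ for $z\in[0,a]$. By \eqref{skew}, $\Phi_N''>0$ at every critical point in $(0,a)$. So $\Phi_N$ has no local maximum there, and
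\begin{equation}\label{quasi}
\Phi_N(z)\le\max\{\Phi_N(z_1),\Phi_N(z_2)\},\qquad 0\le z_1\le z\le z_2\le a.
\end{equation}

\emph{Step 5. Passage to the limit.} Along a subsequence, $T^{(N)}\to T_0\in[0,\infty]$. By \eqref{conv}, $I$ is convex on $(0,T_0)$ and concave on $(T_0,\infty)$. By Lemma \ref{lscale}, the positive function $I(T)/T$ tends to zero at both ends of $(0,\infty)$. It is therefore not monotone, and so $0<T_0<\infty$. Convexity and concavity are strict by analyticity.

The function $\Phi(z)=I(a-z)+I(a+z)$ also satisfies \eqref{quasi}. Suppose that \eqref{two} fails for some $s<t$, and take $a=(s+t)/2$, $z_0=(t-s)/2$. Then $\Phi$ attains its maximum over $[0,a]$ at the interior point $z_0$. By \eqref{quasi} it cannot take smaller values on both sides of $z_0$, so it is constant on one side. By analyticity it is constant on $[0,a]$. This means that $I(z)=I(2a)-I(2a-z)$ for $0\le z\le a$. The right-hand side is analytic at $z=0$, whereas the left-hand side is of exact order $z^{2-2H_1}$ with $1<2-2H_1<2$. This contradiction completes the proof.
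\end{proof}

We can now solve the problem. Put $S(\tau)=\sup\{I(A):|A|=\tau\}$, so that $1/S(\tau)$ is the infimum of the variance of the MLE. A schedule is called \emph{optimal} if $I(A)=S(|A|)$.

\begin{theorem}\label{thmain}
Let $0<H_1<H_2<1$, $\tau>0$ and $m\ge1$. Then
\begin{equation}\label{mainf}
\sup\{I(A):\ |A|=\tau,\ A\text{ has at most }m\text{ sessions}\}=\max_{1\le n\le m}nI\Big(\frac\tau n\Big),
\end{equation}
and no schedule with more than one session attains this supremum. Moreover, the following holds.
\begin{itemize}
\item[(a)] If $H_2\le\frac12$, then $S(\tau)=I(\tau)$, and the optimal schedules are exactly the intervals.
\item[(b)] If $H_1\ge\frac12$, then intervals are the worst schedules: $I(A)>I(|A|)$ whenever $A$ has more than one session. We have $S(\tau)=\tau/\sigma^2$ for $H_1=\frac12$ and $S(\tau)=\infty$ for $H_1>\frac12$.
\item[(c)] If $H_1<\frac12<H_2$, then $I(T)/T$ has a unique maximum point $T_*$. For each $n\ge1$ the equation
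$$nI\Big(\frac\tau n\Big)=(n+1)I\Big(\frac\tau{n+1}\Big)$$
has a unique positive root $\tau_n$, and $nT_*<\tau_n<(n+1)T_*$. With $\tau_0=0$,
$$S(\tau)=nI\Big(\frac\tau n\Big)\qquad\text{for }\tau_{n-1}<\tau\le\tau_n.$$
An optimal schedule of length $\tau$ exists if and only if $\tau\le\tau_1$, and it is then an interval.
\end{itemize}
\end{theorem}
\begin{proof}
The continuous function $\sum_{i=1}^mI(T_i)$ attains its maximum on the simplex $\{T_i\ge0,\ \sum T_i=\tau\}$. By \eqref{two}, all nonzero coordinates of a maximum point are equal. So this maximum is the right-hand side of \eqref{mainf}.

Let $A$ have length $\tau$ and between 2 and $m$ sessions. By Lemma \ref{lpos}, $g_A$ is a nonnegative measure. If it charges two sessions, then Lemma \ref{lgap} and \eqref{var} give
$$I(A)=2\wh g_A(0)-Q(g_A)<\sum_i\big(2\wh\mu_i(0)-Q(\mu_i)\big)\le\sum_iI(T_i).$$
If it charges only one session, then $I(A)$ is the information of that session. It is again strictly smaller than $\sum I(T_i)$, where now $T_i$ are the lengths of all sessions. In both cases $I(A)$ is strictly smaller than the right-hand side of \eqref{mainf}.

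Conversely, take $n$ sessions of length $\tau/n$, and insert the sum of the corresponding translates of $g_{[0,\tau/n]}$ into the first formula in \eqref{var}. By \eqref{cross}, the mixed terms tend to zero as the gaps tend to infinity. So the supremum is at least $nI(\tau/n)$. This proves \eqref{mainf}.

(a) Here $I(T)/T$ increases, so the largest term in \eqref{mainf} is the one with $n=1$.

(b) By concavity $nI(\tau/n)$ increases in $n$, and its limit is given by Lemma \ref{lscale}. Let $A$ have length $\tau$ and several sessions. Cut $[0,\tau]$ into consecutive pieces with the lengths of these sessions, and translate each piece onto its session. Let $\mu$ be the image of $\mu_{[0,\tau]}$. Distances within a piece are preserved, and distances between different pieces increase strictly. The measure $\mu_{[0,\tau]}$ charges at least two pieces, since $I$ is strictly increasing. By \eqref{riesz}, $Q_{f_{H_2}}$ strictly decreases and $Q_{f_{H_1}}$ does not increase; for $H_1=\frac12$ the latter is the squared $L_2$-norm, which is unchanged. Hence $1/I(A)\le Q(\mu)<1/I(\tau)$.

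(c) Put $J(T)=I(T)/T$. By Theorem \ref{thshape}, the function $T^2J'(T)=TI'(T)-I(T)$ is positive on $(0,T_0]$ and strictly decreasing on $[T_0,\infty)$. Since $J(\infty)=0$, the function $J$ increases strictly up to some $T_*$ and then decreases strictly. Now $nI(\tau/n)=\tau J(\tau/n)$. The difference $J(\tau/(n+1))-J(\tau/n)$ is negative for $\tau\le nT_*$, positive for $\tau\ge(n+1)T_*$, and strictly increasing in between. This gives the roots $\tau_1<\tau_2<\dots$. For $\tau_{n-1}<\tau\le\tau_n$ the sequence $jI(\tau/j)$ increases strictly up to $j=n$ and does not increase afterwards. This gives the formula for $S(\tau)$. Finally, only an interval can be optimal, and $I(\tau)=S(\tau)$ exactly when $\tau\le\tau_1$.
\end{proof}

In case (c) put $J_*=I(T_*)/T_*$. Theorem \ref{thmain} contains the sharp bound
\begin{equation}\label{rate}
\operatorname{Var}\wh\theta_A\ge\frac1{J_*|A|},
\end{equation}
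with equality only for intervals of length $T_*$, and it shows that $S(\tau)\sim J_*\tau$ as $\tau\to\infty$. So a good schedule has variance of order $\tau^{-1}$, while one long session has variance of order $\tau^{2H_2-2}$. The numbers $T_*$ and $\tau_n$ are defined through the function $I$, and we do not have closed formulas for them. By \eqref{scale}, they are proportional to $\sigma^{1/(H_2-H_1)}$.

So far the pauses could be arbitrarily long. We now require the observations to be completed by time $L$, and put
$$V(\tau,L)=\inf\big\{\operatorname{Var}\wh\theta_A:\ A\subset[0,L],\ |A|\le\tau\big\}.$$

\begin{theorem}\label{thdead}
If $H_1>\frac12$, then $V(\tau,L)=1/I(L)$ for all $\tau,L>0$. If $H_1<\frac12<H_2$, then
\begin{equation}\label{dead}
V(\tau,L)\sim\frac1{J_*\tau}+\frac{v_{H_2}}{L^{2-2H_2}}\qquad\text{as }\min(\tau,L)\to\infty.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $0<\ell<L$ and $n\ell\le\tau$. By Lemma \ref{lpos} we can take independent random variables $U_1,\dots,U_n$ with the law $\mu_{[0,L-\ell]}$. Let $\mu$ be the average of the translates of $\mu_{[0,\ell]}$ by $U_1,\dots,U_n$. It is a probability measure on the schedule $\bigcup_i[U_i,U_i+\ell]\subset[0,L]$, whose length is at most $\tau$. We have
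$$\mathsf E|\wh\mu|^2=|\wh\mu_{[0,\ell]}|^2\Big(\frac1n+\frac{n-1}n|\wh\mu_{[0,L-\ell]}|^2\Big)\le\frac1n|\wh\mu_{[0,\ell]}|^2+|\wh\mu_{[0,L-\ell]}|^2.$$
Hence
$$V(\tau,L)\le\mathsf E\,Q(\mu)\le\frac1{nI(\ell)}+\frac1{I(L-\ell)}.$$
If $H_1>\frac12$, take $\ell=\tau/n$ and let $n\to\infty$. This gives $V(\tau,L)\le1/I(L)$, and the reverse inequality follows from monotonicity of the information. In case (c), take $\ell=T_*$ and $n=\lfloor\tau/T_*\rfloor$. By Lemma \ref{lscale}, this gives the upper bound in \eqref{dead}.

\emph{Lower bound in \eqref{dead}.} For $0<\eps<u_0$ put
$$k_\eps(t)=\int_0^\eps e^{-u|t|}\kappa(u)du,\qquad \varphi=f-\wh k_\eps.$$
For every schedule,
\begin{equation}\label{split}
\frac1{I(A)}=Q_\varphi(\mu_A)+\iint k_\eps(t-s)\mu_A(ds)\mu_A(dt).
\end{equation}
We bound the first term using only $|A|\le\tau$, and the second using only $A\subset[0,L]$.

Since $0<\kappa<\kappa_{H_2}$ on $(0,\eps)$, formula \eqref{riesz} gives
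$$\int_\eps^\infty\frac{2u\kappa_{H_2}(u)}{u^2+x^2}du\le\varphi(x)\le f(x).$$
Fix $\delta\in(0,1/J_*)$ and a number $M$ with $f_{H_2}(1/M)>4\pi/J_*$. Then choose $\eps$ so small that $\varphi\ge4\pi/J_*$ on $[-1/M,1/M]$ and $Mk_\eps(0)\le\delta$. We claim that every probability measure $\mu\in\cH([0,\ell])$, $\ell>0$, satisfies
\begin{equation}\label{one}
Q_\varphi(\mu)\ge\Big(\frac1{J_*}-\delta\Big)\frac1\ell.
\end{equation}
For $\ell\le M$ this follows from $Q_\varphi(\mu)\ge Q(\mu)-k_\eps(0)$ and \eqref{rate}. For $\ell>M$ we have $|\wh\mu(x)|\ge\cos\frac12>\frac12$ when $|x|\le1/\ell$, and these $x$ alone contribute at least $1/(J_*\ell)$.

The proof of Lemma \ref{lgap} applies to $Q_\varphi$. The only change is that $\kappa$ is replaced by zero on $(0,\eps)$, and $e^{u_0y}E(y)$ remains strictly increasing. Apply the lemma to $\mu_A$, and let $p_i$ be the masses of the resulting measures. By \eqref{one} and the Cauchy--Schwarz inequality,
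\begin{equation}\label{first}
Q_\varphi(\mu_A)\ge\Big(\frac1{J_*}-\delta\Big)\sum_i\frac{p_i^2}{T_i}\ge\Big(\frac1{J_*}-\delta\Big)\frac1\tau.
\end{equation}

The second term in \eqref{split} is at least $L^{2H_2-2}e(L)$. Here $e(L)$ is the minimum of $\iint k_{\eps,L}(t-s)\mu(ds)\mu(dt)$ over probability measures on $[0,1]$, and
$$k_{\eps,L}(t)=L^{2-2H_2}k_\eps(Lt)=\int_0^{\eps L}e^{-u|t|}\big(\kappa_{H_2}(u)+\sigma^2L^{2H_1-2H_2}\kappa_{H_1}(u)\big)du.$$
The integrand is positive, and it increases with $L$ because $\kappa_{H_1}<0$. So the continuous kernels $k_{\eps,L}$ increase to $\alpha_{H_2}|t|^{2H_2-2}$. Let $\mu$ be a weak limit point of the minimizers as $L\to\infty$. For every fixed $L'$,
$$\lim_{L\to\infty}e(L)\ge\iint k_{\eps,L'}(t-s)\mu(ds)\mu(dt).$$
Letting $L'\to\infty$, we get $\lim e(L)\ge Q_{f_{H_2}}(\mu)\ge v_{H_2}$. Since $\delta$ is arbitrary, this inequality, \eqref{split} and \eqref{first} give the lower bound in \eqref{dead}.
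\end{proof}

Thus, for the indices considered in \cite{Mi}, the accuracy of the full record on $[0,L]$ can be approached with an arbitrarily small total observation time. In case (c) it is reached asymptotically if and only if $\tau/L^{2-2H_2}\to\infty$.

\begin{remark}
Several ingredients are classical. The idea behind Lemma \ref{lpos}, that a quotient of two negative definite functions obeys a maximum principle, is due to Beurling and Deny, see \cite{Ka}. The optimality of the interval in case (a) also follows from symmetric rearrangement, and its minimality in case (b) is the contraction principle for capacities \cite{La}. Formulas \eqref{krein} and \eqref{cd} are Krein's system and its Christoffel--Darboux identity \cite{De}, and multiplication of a spectral density by $x^2+u_0^2$ is a Christoffel transformation. What is particular to the present model is that the zero $u_0$ of $\kappa$ governs both the removal of gaps and, through \eqref{stieltjes} and \eqref{ode}, the equality of the session lengths.
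\end{remark}

\section{Appendix}\label{app}

The function $\gamma(T,T)$ below is the continuous-time partial autocorrelation function. In discrete time, series for this function of the kind obtained here were found by Inoue \cite{In}. We give a direct proof for the kernels that we need.

\begin{lemma}\label{lapp}
Let $R(t)=\sum_{j=1}^nc_je^{-u_j|t|}$ with $c_j>0$ and $0<u_1<\dots<u_n$. Let $\gamma(\cdot,T)$ be the solution of
\begin{equation}\label{wh}
\gamma(t,T)+\int_0^TR(t-s)\gamma(s,T)ds=R(t),\qquad 0\le t\le T.
\end{equation}
Then $\gamma(T,T)$ is the sum of a series, convergent for $T\ge0$, of terms $Ce^{-\lambda T}$ with $C,\lambda>0$. In particular, $r(T)=2\gamma(T,T)$ satisfies \eqref{rsigns}.
\end{lemma}
\begin{proof}
The solution is unique because $\wh R\ge0$, so it is enough to construct one. The function $1+\sum_j2c_ju_j/(u_j^2-z^2)$ has $n$ positive zeros $z_i$, with $u_1<z_1<u_2<\dots<u_n<z_n$. Put $e_i=e^{-z_iT}$. We look for a solution of the form
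$$\gamma(t,T)=\sum_i\big(a_ie^{-z_it}+b_ie^{-z_i(T-t)}\big).$$
We have
$$\int_0^Te^{-u|t-s|}e^{-zs}ds=\frac{2u\,e^{-zt}}{u^2-z^2}-\frac{e^{-ut}}{u-z}-\frac{e^{-zT}e^{-u(T-t)}}{u+z}.$$
Therefore \eqref{wh} holds as soon as the rational functions
\begin{equation}\label{FG}
F(z)=1+\sum_i\Big(\frac{a_i}{z-z_i}+\frac{b_ie_i}{z+z_i}\Big),\qquad
G(z)=\sum_i\Big(\frac{b_i}{z-z_i}+\frac{a_ie_i}{z+z_i}\Big)
\end{equation}
vanish at $u_1,\dots,u_n$.

To find such functions, write
$$\Pi(z)=\prod_j\frac{z-u_j}{z-z_j}=1+\sum_l\frac{\rho_l}{z-z_l}.$$
By interlacing, $\rho_l>0$. Also $\Pi(z)>0$ for $z\le0$. Define a vector $\beta$ and a matrix $Z$, both with positive entries, by
$$\beta_i=\frac{\rho_ie_i}{\Pi(-z_i)},\qquad Z_{il}=\frac{\beta_i}{z_i+z_l}.$$
For every $T\ge0$,
$$\sum_lZ_{il}\frac{\rho_l}{z_l}=\beta_i\,\frac{\Pi(-z_i)-\Pi(0)}{z_i}<\frac{\rho_i}{z_i}.$$
So the spectral radius of $Z$ is less than 1. Put $\xi=\sum_{k\ge0}Z^{2k}\beta$ and $\eta=Z\xi$, so that $\xi=\beta+Z\eta$, and define
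$$F(z)=\Pi(z)\Big(1+\sum_l\frac{\eta_l}{z+z_l}\Big),\qquad G(z)=\Pi(z)\sum_l\frac{\xi_l}{z+z_l}.$$
These functions vanish at every $u_j$, and $F(\infty)=1$, $G(\infty)=0$. Let $a_i$ and $b_i$ be the residues of $F$ and $G$ at $z_i$. The relations $\xi=\beta+Z\eta$ and $\eta=Z\xi$ say that
$$a_ie_i=\Pi(-z_i)\xi_i,\qquad b_ie_i=\Pi(-z_i)\eta_i.$$
The right-hand sides are the residues of $G$ and $F$ at $-z_i$. Thus $F$ and $G$ have the form \eqref{FG}, and we have solved \eqref{wh}. Finally,
$$\gamma(T,T)=\sum_i(a_ie_i+b_i)=\lim_{z\to\infty}zG(z)=\sum_i\sum_{k\ge0}(Z^{2k}\beta)_i.$$
Each term is a polynomial in $e_1,\dots,e_n$ without constant term, and its coefficients are nonnegative and independent of $T$. This is the required series. It can be differentiated term by term for $T>0$, which gives \eqref{rsigns}.
\end{proof}

\end{document}
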